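# Rework Bounds for Analytical Target Cascading Under Accumulating Constraints

Claude

*Autonomous unpublished manuscript*

**Analytical target cascading is meant to prevent late design iterations, but its convergence theory concerns a problem that never changes. Here constraints accumulate during development, consistent targets must be available at every stage, and total rework is compared with that of a planner who knows the final constraints. For a hierarchy of $n$ elements on levels $0,\dots,N$, with $b$-bit designs and arbitrary nonconvex constraints, a cascade with random weights has expected rework within a factor $O(b\min\{N+1,\log 2n\}^2)$ of the planner's, provided that the constraints do not depend on the weights. For large $b$ with $b\ge 40N\log_2 b$, the order $b(N+1)^2$ is optimal. For convex elements with a feasibility margin, a similar upper bound holds deterministically. For every connected coupling graph and $b\ge 60\log_2 n$, the best factor is $b$ times the treewidth, up to powers of $\log n$.**

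## Nomenclature

$b$ = bits needed to describe the state of one element
$D$ = rework of a planner who knows all constraints in advance
$G$ = coupling graph, with $n$ elements and treewidth $\tau$
$H$ = depth of a nested partition of $G$
$L$ = number of stages
$m$ = bound on the number of joint states of a pivot set
$N$ = index of the bottom level of a hierarchy
$U,V$ = smoothed values passed up the partition
$x^t$ = design issued at stage $t$
$\Gamma(G,b)$ = best attainable rework ratio
$\Lambda$ = constant defined in Eq. (3)
$\rho$ = measure of rework

## I. Introduction

Analytical target cascading (ATC) turns specifications for a product into mutually consistent specifications for its parts, so that separate teams can design those parts concurrently.[1,2] Michelena, Park, and Papalambros[1] studied the convergence of this process by dividing the hierarchy recursively into subforests. Later work added weight updates[3] and multipliers.[4] In these analyses the design problem is fixed, and only the limit of the process matters.

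One of the main benefits claimed in Ref. 1 is that fewer design iterations occur late in development. Convergence on a fixed problem cannot establish this. Targets are first issued from coarse models. Detailed models, tests, and new requirements then exclude designs that had seemed feasible, and each new cascade discards work done to meet the old targets. Models of engineering projects show that such revisions can propagate and recur.[5,6] The question is whether hierarchical structure can keep the total rework close to the unavoidable amount.

In this paper, the question is answered for constraints that only become tighter. The rework ratio of a process is its total rework divided by that of a planner with complete foresight. Four results are proven, and none of the bounds depends on the number of changes.

1) For hierarchies whose elements have at most $2^b$ states, a randomized cascade has ratio $O(b\min\{N+1,\log 2n\}^2)$. The constraints may be nonconvex or discrete, but they must not depend on the random choices. At the cost of another factor $O(\log 2n)$, a variant bounds the expected number of times that each individual team receives new targets.

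2) For convex elements with at most $d$ variables each and relative feasibility margin $1/\kappa$, a deterministic process has the same ratio with $b=O(d\log \kappa n)$. Here the constraints may be discovered by trying the targets.

3) When $b$ is large and $b\ge40N\log_2b$, there are hierarchies on which every process has ratio $\Omega(b(N+1)^2)$. Thus the worst-case ratio grows as the square of the number of levels.

4) On every connected coupling graph of treewidth $\tau$, with $b\ge60\log_2n$, the best ratio is $\tau b$ up to powers of $\log n$. Being close to a tree is therefore both necessary and sufficient for a small ratio.

The convex case is an instance of nested convex body chasing.[7–9] The general guarantees for that problem necessarily grow as a power of the total dimension, and hence of $n$. A logarithmic ratio is known for packing and covering constraints when some violation is allowed.[10] Bubeck, Coester, and Rabani[11] obtained a ratio quadratic in depth for choosing one leaf of an evolving tree, whereas a cascade must assign compatible states to all branches at once.

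The closest technique is that of Kumabe and Yoshida[12] and of Gima, Kumabe, and Yoshida,[13] who stabilize dynamic programs by softened random choices along a balanced decomposition. Their bounds concern one random deletion or are proportional to the change in the input. The lemma in Sec. IV charges rework to the increase of a smoothed optimal value, and these charges telescope. The lower bound for hierarchies borrows two ideas from Ref. 14: gaining a random-walk deviation at every level, and letting the process escape from a subproblem at a price.

The problem is formulated in Sec. II, and the process is described in Sec. III. Upper bounds are proven in Sec. IV and lower bounds in Sec. V.

## II. Target Cascading with Accumulating Constraints

### A. Assumptions and Definitions

1) The elements are the $n$ vertices of a connected graph $G$, whose edges are called links. A hierarchy is a rooted tree with levels $0,\dots,N$.

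2) Element $i$ has a state $x_i$, and a design $x$ assigns a state to every element. Except in Secs. IV.D and V.C, each element has at most $2^b$ states, where $b\ge1$.

3) A constraint is an arbitrary condition on the state of one element or on the states at the two ends of a link. In ATC, a state consists of the element's design variables, its responses, and its copies of shared quantities, and link constraints require the copies to agree. Any link constraint can be put in this form by inserting a dummy element that holds both end states. In a hierarchy this at most doubles $n$, $N$, and $b$.

4) Development has stages $t=1,\dots,L$. Any number of constraints may be added at a stage, and none is withdrawn. Some design satisfies all of them.

5) A process starts from a design $x^0$. At stage $t$ it sees the current constraints and must issue a design $x^t$ that satisfies them. It does not know the future constraints. For a randomized process, the sequence of constraints is fixed independently of the random choices.

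6) Changing $x$ to $x'$ costs $\rho(x,x')=\sum_i\rho_i(x_i,x_i')$, where each $\rho_i$ is a given pseudometric. Weighted norms and fixed charges for any change are both allowed.

The least possible rework with complete foresight is

$$D=\min\{\rho(x^0,x):x\text{ is feasible at stage }L\}\tag{1}$$

because a minimizer is feasible at every stage. A process has ratio $\Gamma$ if, for every sequence of constraints,

$$\mathbb E\sum_{t=1}^{L}\rho(x^{t-1},x^t)\le\Gamma D\tag{2}$$

Let $\Gamma(G,b)$ be the infimum of the ratios that can be attained on $G$ for every choice of state sets, $\rho$, and $x^0$.

### B. Need for Randomization

Consider a chain in which element $i$ holds bits $s_{i-1}\le s_i$, with $s_0=0$ and $s_n=1$. Exactly one element has $s_{i-1}<s_i$; it may be thought of as absorbing a shortfall. Charge one unit whenever an element takes up or gives up this role. At each of $n-1$ stages, forbid the role to its current holder. The rework is $2(n-1)$, whereas $D=2$.

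For a deterministic process, this sequence can be written down in advance. Thus, without convexity, both randomization and the independence in assumption 5 are necessary for a ratio below $n-1$.

## III. Cascading with Random Weights

### A. Nested Partition of the Problem

The set of all elements is the top cluster. In each cluster $C$, a nonempty pivot set $S_C\subseteq C$ is chosen. The connected components of $C\setminus S_C$ are the subclusters of $C$, and they are divided in the same way. The depth of $C$ is one more than the largest depth of its subclusters, or one if it has none. Let $H$ be the depth of the top cluster, and let $m\ge2$ bound the number of joint states of every pivot set. Two partitions are used.

1) In a hierarchy, take the root of each cluster as its pivot. Then $H=N+1$ and $m=2^b$.

2) A graph of treewidth at most $\tau$ has a set of at most $\tau+1$ vertices whose removal leaves components of at most half its size.[15] Taking such sets as pivots gives $H\le\log_2 2n$ and $m=2^{b(\tau+1)}$. Trees have $\tau\le1$.

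Define

$$p=(H+1)\ln m,\qquad \beta=m^{1/p}=e^{1/(H+1)},\qquad \Lambda=eH(p+1)\tag{3}$$

Note that $p>1$.

### B. Description of the Process

Give each state $s$ of element $i$ a finite price $c_i(s)\ge0$. A context $\omega$ for a cluster $C$ assigns states to the neighbors of $C$ that lie outside it. These neighbors all belong to pivot sets of enclosing clusters. Each stage consists of two passes.

*Passing up:* For a joint state $a$ of $S_C$, let

$$U(C,\omega,a)=\sum_{i\in S_C}c_i(a_i)+\sum_{C'}V(C',\omega a)\tag{4}$$

where $C'$ runs over the subclusters and $\omega a$ denotes the context induced by $\omega$ and $a$. Set $U=\infty$ if $a$ violates a constraint within $S_C$ or between $S_C$ and the context. Then let

$$V(C,\omega)=\Big[\sum_aU(C,\omega,a)^{-p}\Big]^{-1/p}\tag{5}$$

Here $V=0$ if some $U$ is zero, and $V=\infty$ if every $U$ is infinite.

*Cascading down:* Starting at the top cluster, give each pivot set the state that solves

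$$\min_a\;w_{C,a}\,U(C,\omega,a)\tag{6}$$

where $\omega$ consists of states already chosen. The weights are $w_{C,a}=\xi_{C,a}^{1/(p+1)}$, where the $\xi_{C,a}$ are independent exponential random variables of mean one. They are drawn once and kept for all stages. Ties are broken by a fixed order.

With partition 1, a stage is one bottom-up and one top-down sweep of the hierarchy and takes $O(n4^b)$ arithmetic operations and powers. In general the tables are exponential in the size of a context. The results below concern rework and not computing time.

## IV. Rework of the Process

### A. Effect of a Single Change

Fix a cluster $C$ and a context $\omega$, and omit them from the notation. A completion is an assignment of states to $C$ that, together with $\omega$, satisfies every constraint involving $C$. Its price is the sum of the prices of its states.

*Lemma:* Let $C$ have depth at most $j$.

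a) The value $V$ is at most the price of any completion.

b) If $V<\infty$, the cascade gives a completion $x$ of expected price at most $\beta^jV$.

c) Let primes denote quantities after constraints have been added and prices have been raised or kept, with the same context and weights. If $V'<\infty$, then

$$\mathbb E\sum_{i\in C:\,x_i'\ne x_i}c_i'(x_i')\le j(p+1)\beta^{j+1}(V'-V)\tag{7}$$

*Proof:* Use induction on $j$; for $j=1$ the sums over subclusters are empty. Part a follows from $V\le\min_aU(a)$. Equations (4) and (5) are monotone, so $U'(a)\ge U(a)$ and $V'\ge V$.

If $V=0$, the chosen state has $U(a)=0$, and part b follows by induction. Otherwise, for $V<\infty$, put $r_a=U(a)^{-p-1}$ and $Q=\sum_ar_a$. Problem (6) minimizes $\xi_a/r_a$, so it selects $a$ with probability $\pi_a=r_a/Q$. The power mean inequality for at most $m$ terms gives

$$Q\ge V^{-p-1}/\beta,\qquad\text{hence}\qquad\pi_a\le\beta\,[V/U(a)]^{p+1}\tag{8}$$

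Because $\sum_a[V/U(a)]^p=1$,

$$\sum_a\pi_aU(a)\le\beta V\tag{9}$$

where states of infinite value are omitted. The weights of the subclusters are independent of those of $C$. Given that $a$ is selected, the expected price is therefore at most $\beta^{j-1}U(a)$. This proves part b.

If $V=0$, part c follows from part b for the primed data. Assume that $V>0$, and consider the states $a$ with $U'(a)<\infty$.

First, the two cascades may choose different pivot states. Since $r_{\bar a}'\le r_{\bar a}$ for every state $\bar a$, both choose $a$ whenever $\xi_{\bar a}>\xi_ar_{\bar a}/r_a'$ for all $\bar a\ne a$. This event has probability

$$\frac{r_a'}{r_a'+\sum_{\bar a\ne a}r_{\bar a}}\ge\frac{r_a'}{Q}=\pi_a'\frac{Q'}{Q}$$

Hence the probability that the new cascade chooses $a$ and the old one does not is at most $\pi_a'(1-Q'/Q)$. On $[0,V^{-p}]$, the derivative of $u^{1+1/p}$ is at most $(1+1/p)/V$. Applying this to the numbers $U(a)^{-p}$ and $U'(a)^{-p}$ and summing over all states gives

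$$Q-Q'\le(1+1/p)\,V^{-1}\big(V^{-p}-V'^{-p}\big)$$

By Eq. (8) and Bernoulli's inequality,

$$1-\frac{Q'}{Q}\le\beta\Big(1+\frac1p\Big)\Big[1-\Big(\frac V{V'}\Big)^p\Big]\le\beta(p+1)\frac{V'-V}{V'}$$

When the pivot states differ, charge the entire new completion, whose conditional expected price is at most $\beta^{j-1}U'(a)$. By Eq. (9), this case contributes at most

$$(p+1)\beta^{j+1}(V'-V)\tag{10}$$

Second, both cascades may choose $a$, which has probability at most $\pi_a'$. The pivot elements then contribute nothing, and every subcluster has the same context in both cascades. By induction, the conditional contribution is at most $(j-1)(p+1)\beta^j[U'(a)-U(a)]$.

The numbers $\mu_a=[V'/U'(a)]^p$ sum to one. Jensen's inequality gives

$$\sum_a\mu_a\frac{U(a)}{U'(a)}\ge\Big[\sum_a\mu_a\Big(\frac{U(a)}{U'(a)}\Big)^{-p}\Big]^{-1/p}\ge\frac V{V'}$$

Together with Eq. (8) for the primed data, this yields

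$$\sum_a\pi_a'[U'(a)-U(a)]\le\beta V'\sum_a\mu_a\Big[1-\frac{U(a)}{U'(a)}\Big]\le\beta(V'-V)$$

Thus the second case contributes at most $j-1$ times expression (10), and Eq. (7) follows. □

### B. Total Rework

*Theorem 1:* Under the assumptions of Sec. II.A, the process with prices $c_i(s)=\rho_i(x_i^0,s)$ issues a feasible design at every stage, and

$$\mathbb E\Big[\sum_{t=1}^L\rho(x^{t-1},x^t)+\rho(x^L,x^0)\Big]\le2\Lambda D\tag{11}$$

In particular, $\Gamma(G,b)\le6b(N+2)^2$ for a hierarchy, and $\Gamma(G,b)=O((\tau+1)b\log^22n)$ for every graph.

*Proof:* Let $V^t$ be the value of the top cluster at stage $t$. Part a of the lemma gives $V^t\le D$, and part b gives feasibility. Say that element $i$ adopts $x_i^t$ at stage $t$ if $t=1$ or $x_i^t\ne x_i^{t-1}$. By parts b and c, the expected total price of all adoptions is at most

$$eV^1+\Lambda\sum_{t=2}^L(V^t-V^{t-1})\le\Lambda D$$

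By the triangle inequality, every change of element $i$ may be routed through $x_i^0$. Each adopted state is then paid for once on arrival and once on departure, which proves Eq. (11). The last two bounds follow from the two partitions of Sec. III.A. □

*Remark:* A tolerance on the top-level targets is a constraint of the root. Unattainable targets can also be treated. Let $\phi_t$ be the least possible deviation $\|\boldsymbol R-\boldsymbol T\|$ of the root's responses from its targets at stage $t$, and fix $\epsilon,\eta>0$. Bound the deviation by the least number $\epsilon(1+\eta)^k$, $k=0,1,\dots$, that is at least $\phi_t$, and restart when this bound changes. Every issued design then has deviation at most $\max\{\epsilon,(1+\eta)\phi_t\}$. If $J$ different bounds occur, the expected rework is at most $2\Lambda J$ times that of any sequence of optimal designs. Indeed, the last design of such a sequence in each period is feasible throughout the period, so Eq. (11) applies.

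### C. Rework of Each Element

A bound on the total could leave one team with most of the revisions. This is prevented by raising the prices of elements that are often changed, as in the multiplicative weights method.[16]

*Theorem 2:* Under the assumptions of Sec. II.A, prices can be chosen so that every element changes state after the first stage at most $4\Lambda\ln2n$ times in expectation.

*Proof:* Give all states of element $i$ the same price $c_i^t$ at stage $t$. Start with $c_i^1=c_i^2=1$. For $t\ge2$, let $q_i^t$ be the probability that $x_i^t\ne x_i^{t-1}$, and set

$$c_i^{t+1}=c_i^t\,[1+q_i^t/(2\Lambda)]$$

These prices depend on past constraints but not on the values drawn for the weights, so the lemma applies. It gives $\sum_ic_i^tq_i^t\le\Lambda(V^t-V^{t-1})$ and $V^L\le\sum_ic_i^L$. Consequently,

$$\sum_ic_i^{L+1}-n\le\tfrac12V^L\le\tfrac12\sum_ic_i^{L+1}$$

Hence $c_i^{L+1}\le2n$. Since $\ln(1+u)\ge u/2$ on $[0,1]$, it follows that $\sum_tq_i^t\le4\Lambda\ln2n$. □

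### D. Convex Elements

Now let a design consist of real vectors $u_e$, called blocks. Each block is local to one element or shared by the two ends of a link. The state of an element is the list of its blocks and has dimension at most $d$. Its constraints are closed and convex. Rework is measured by $\rho(x,x')=\sum_e\|u_e-u_e'\|_e$, with arbitrary norms.

The following margin condition is assumed. There are a design $z$ and a number $r>0$ such that every design whose blocks are each within $r$ of those of $z$ is feasible at all stages, and $\rho(x^0,z)\le\kappa r$. Only $\kappa$ need be known. Enlarge it, if necessary, to be at least two and at least the number of blocks.

*Theorem 3:* Under these conditions, a deterministic process issues exactly feasible designs with total rework at most $16\Lambda D$, where $\Lambda$ is computed for $b=d\log_2(7\kappa)$. The constraints may depend on the designs issued. For a hierarchy, the ratio is $O(d\log\kappa\,\min\{N+1,\log2n\}^2)$.

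*Proof:* Let $D_t$ be the distance from $x^0$ to the feasible set at stage $t$. Keep $x^0$ while $D_t=0$. Divide the other stages into periods on which $\delta\le D_t<2\delta$, where $\delta$ is an integer power of two.

In each period, restrict block $e$ to a $(\delta/\kappa)$-net of the ball of radius $3\delta$ about its initial value, with the center included. By comparison of volumes, the nets can be chosen so that each element has at most $(1+6\kappa)^d\le2^b$ states.

Let $x^*$ be a nearest feasible design at a stage of the period, and put $\theta=\delta/(\kappa r)$. Since $\delta\le D_t\le\kappa r$, we have $\theta\le1$. The design $(1-\theta)x^*+\theta z$ is within $3\delta$ of $x^0$. By convexity, it remains feasible when each block is moved by at most $\theta r=\delta/\kappa$. Rounding it to the nets therefore gives a feasible design within $4\delta$ of $x^0$.

Assign the cost of each block to one element that holds it. Apply the process of Theorem 1 to the restricted problem, and issue the expectation of its design. This expectation is feasible by convexity and is determined by the constraints.

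By Jensen's inequality and Eq. (11), the path from $x^0$ through the designs issued in the period and back to $x^0$ has length at most $8\Lambda\delta$. The values of $\delta$ sum to at most $2D$, which gives the bound. The process is deterministic and the bound holds for every sequence, so it also holds for sequences chosen in response to the designs. □

The theorem also applies to a fixed problem whose constraints are known only to the teams. In one cycle, every team receives a target state and returns its nearest feasible state.

*Corollary:* Let the feasible sets of the elements be fixed, closed, and convex, and let all block norms be Euclidean. Suppose that a feasible design exists and that a bound $R\ge D$ is known. For every $\epsilon>0$, there is a process that ends with consistent targets that every team meets within $\epsilon$. It uses at most $1+32\Lambda D/\epsilon$ cycles, and its targets move a total distance of at most $16\Lambda D$. Here $\Lambda$ is that of Theorem 3 for $\kappa=2\sqrt d\,R/\epsilon$, enlarged as before.

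*Proof:* Start the process of Theorem 3 without constraints. If a response $y_i$ is farther than $\epsilon$ from its target, let $\nu$ be the unit vector from $y_i$ toward the target. Add the constraint $\nu\cdot(x_i-y_i)\le\epsilon/2$.

Every state within $\epsilon/2$ of the team's feasible set satisfies this constraint. The margin condition therefore holds for a nearest feasible design, with $r=\epsilon/(2\sqrt d)$. Each unsuccessful cycle forces a move of more than $\epsilon/2$, and Theorem 3 bounds the sum of the moves. □

## V. Limits of Any Coordination Process

Each lower bound uses a random sequence of constraints and a uniform bound on $D$. It suffices to bound the expected rework of deterministic processes, because the random choices of any other process can be fixed first.

### A. Hierarchies

*Theorem 4:* Let $b\ge4000$ and $b\ge40N\log_2b$. There is a hierarchy with levels $0,\dots,N$ and at most $b^{3N}$ elements on which every process has ratio at least $b(N+2)^2/6400$. This holds when every change of state costs one unit.

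*Proof:* Put $\ell=\lfloor b/200\rfloor$, so that $\ell\ge20$ and $N\le\ell$. Let $\mathbb F$ be the field with $2^{50\ell}$ members, written as bit strings, and define

$$k_j=\ell(j+1)^2,\qquad T_j=2\ell(j+3)^2$$

*1) Hierarchy.* Leaves have height zero, and the root has height $N$. An element of height $j\ge1$ has $k_j$ children of height $j-1$. If $n_0$ is the number of leaves, then $n\le2n_0$ and $n\le b^{3N}$.

A state at height $j$ consists of a label $y\in\mathbb F$, an option $z\in\mathbb F$, and an address $\sigma=(s_N,\dots,s_{j+1})$ with $1\le s_h\le T_h$. The address of the root is empty. A state needs at most $100\ell+4N\log_2\ell\le b$ bits.

Fix distinct $\alpha_1,\alpha_2,\dots$ in $\mathbb F$. The first stage requires the $i$th child of an element in state $(y,z,\sigma)$ to have label $y+\alpha_iz$. Two different pairs $(y,z)$ give the same label to at most one child, and $\prod_{j\ge1}(1-1/k_j)\ge1/2$. Hence:

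(P) Whenever an element changes its option, at least half of the leaves in its subtree change state.

*2) Constraints.* For each address $\sigma$ at height $j$, an episode $E(\sigma)$ is defined. It is a run of stages that uses fresh random bits. Its constraints are imposed on all elements of height $j$, but they restrict only states with address $\sigma$.

For $j=0$, the episode has $\ell$ steps of one stage each. Step $s$ fixes the $s$th bit of $z$ to a fair random value.

For $j\ge1$, every option has a count, initially zero, and is live while its count is at most $k_j$. Step $s=1,\dots,T_j$ proceeds as follows:

a) Toss a fair coin for each live option, and add one to its count on heads. If no option remains live, abort this episode without adding constraints.

b) In one stage, forbid the states $(y,z,\sigma)$ whose option is no longer live. In the same stage, if $z$ has just reached count $i\le k_j$, require the $i$th child of any element in a state $(y,z,\sigma)$ to have address $(\sigma,s)$.

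c) Run the episode $E(\sigma,s)$.

The whole sequence is the first stage followed by the root's episode. Every address retains a permitted option, and every state prescribes at most one address for each child. A feasible design can therefore always be built from the top down. In particular, $D\le n\le2n_0$.

*3) Probability of an abort.* Write $T=T_j$ and $k=k_j$. The standard entropy bound for binomial coefficients,[17] with relative entropy bounded by the chi-square divergence, gives

$$2^{-T}\binom Tk\ge\frac{e^{-(T-2k)^2/T}}{T+1}\ge\frac{e^{-32\ell}}{T+1}\ge\frac{2^{-47\ell}}{T+1}$$

This is a lower bound on the probability that a given option survives $T$ tosses. The $2^{50\ell}$ options are independent. Thus an episode aborts with probability at most $(T+1)2^{-3\ell}$, which is at most $1/T$ because $\ell\ge20$ and $j\le\ell$.

*4) Rework during an episode.* Condition on the history at the start of $E(\sigma)$, and let $v$ be an element of height $j$ that then has address $\sigma$. Let $\vartheta$ be any stopping time such that $v$ keeps this address at all stages of the episode before $\vartheta$. Say that an escape occurs if $\vartheta$ is a stage of the episode. Count the changes of leaves in the subtree of $v$ at stages of the episode before $\vartheta$. Let $X$ be this count divided by the number of those leaves. We claim that

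$$\mathbb EX+\tfrac12k_{j+1}\Pr(\text{escape})\ge\tfrac18k_{j+1}\tag{12}$$

Call a step reached if there was no escape or abort of $E(\sigma)$ in an earlier step.

For $j=0$, each reached step forbids the current state of $v$ with probability $1/2$, which forces a change or an escape. Crediting $1/2$ to each step that is not reached gives

$$\mathbb EX+(1+\ell/2)\Pr(\text{escape})\ge\ell/2$$

This implies Eq. (12), because $k_1=4\ell$.

For $j\ge1$, consider a reached step $s$. Let $Y_s$ be the part of $X$ incurred in the step, plus $1/2$ if the escape or the abort of $E(\sigma)$ occurs in it. The option $z$ held by $v$ at the start of the step is live, and it receives heads with probability $1/2$. Condition on any outcome of the tosses in which it does.

If the episode aborts, or if stage b brings an escape or a change of option at $v$, then $Y_s\ge1/2$, by (P) in the last case. Otherwise $z$ is still live, and a child $v'$ of $v$ has been forced to address $(\sigma,s)$. It must keep that address until $v$ escapes or changes its option. Take the first such stage as the stopping time for $v'$ in $E(\sigma,s)$, and let $X'$ be the corresponding normalized count. That stage is not counted in $X'$, and it contributes at least $1/2$ to $Y_s$. Therefore

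$$Y_s\ge\frac1{k_j}\Big[X'+\frac{k_j}2\,\mathbf 1\{v'\text{ escapes}\}\Big]$$

By induction, the right side has conditional expectation at least $1/8$. Thus $Y_s$ has conditional expectation at least $1/16$ at the start of every reached step. Crediting $1/16$ to the other steps and summing gives

$$\mathbb EX+\Big(\frac12+\frac{T_j}{16}\Big)\big[\Pr(\text{escape})+\Pr(\text{abort})\big]\ge\frac{T_j}{16}$$

The abort term is at most $1/2$ by part 3. Moreover, $1/2+T_j/16\le k_{j+1}/2$ and $T_j/16-1/2\ge k_{j+1}/8$. This proves Eq. (12).

The root never changes its address, so no escape is needed there. The expected rework is at least $n_0\ell(N+2)^2/8$. The theorem follows from $D\le2n_0$ and $\ell\ge b/400$. □

Theorems 1 and 4 agree up to a constant factor. To express the bound in terms of size, let $b\ge\max\{4000,14\log_2n\}$ and take $N=\lfloor\log n/(3\log b)\rfloor$. The worst ratio among hierarchies of at most $n$ elements then lies between $\Omega(b\log^2n/\log^2b)$ and $O(b\log^22n)$.

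### B. Nonhierarchical Architectures

Every graph of treewidth $\tau$ has a set $W$ of $\tau+1$ vertices that is well linked: any two subsets of $W$ of the same size $k$ are joined by $k$ vertex-disjoint paths, where a single vertex counts as a path.[15,18] The next proof uses these paths as in random linear network coding.[19] It makes the feasible designs form an error-correcting code on $W$.

*Theorem 5:* Let $G$ have $n\ge2$ vertices, treewidth $\tau$, and maximum degree $\Delta$. If $b\ge15(\Delta+1)\log_2n$, then

$$\Gamma(G,b)\ge\frac{\tau b}{32(\Delta+1)}\tag{13}$$

For arbitrary degrees and $b\ge60\log_2n$, one has $\Gamma(G,b)=\Omega(\tau b/\log^c2\tau)$, where $c$ is an absolute constant.

*Proof:* Put $\ell=\lfloor b/(2\Delta+2)\rfloor$, and let $\mathbb F$ be the field of size $q=2^{2\ell}\ge n^{13}$. Choose $I\subset W$ with $|I|=\lfloor|W|/2\rfloor\ge\tau/2$. Let $B$ be an $n\times n$ matrix over $\mathbb F$. Its entries $B_{uv}$ are independent and uniform when $u=v$ or $uv$ is a link, and zero otherwise.

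*1) Ranks.* For $A,Z\subseteq W$ of equal size $k\ge0$, let $B_{A,Z}$ be obtained by deleting rows $A$ and columns $Z$. Take $k$ disjoint paths from $A$ to $Z$. On each path $v_0,\dots,v_s$, match row $v_i$ with column $v_{i-1}$ for $1\le i\le s$. Match every vertex off the paths with itself. After its columns are permuted, $B_{A,Z}$ therefore has a diagonal of uniform entries that are independent of each other and of the remaining entries.

Expose these diagonal entries in order. When a leading principal submatrix is enlarged by one row and column, at most one value of the new diagonal entry leaves its rank unchanged. Nullity at least $h$ requires $h$ such events, so it has probability at most $(n/q)^h$. The probability that some $B_{A,Z}$ has nullity greater than $|A|/4$ is thus at most

$$\sum_{k\ge0}n^{2k}(n/q)^{(k+1)/4}\le\sum_{k\ge0}n^{-k-3}<1$$

Fix $B$ for which this does not happen. The case $k=0$ shows that $B$ is invertible.

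*2) Distance.* Call a nonzero vector $y$ supported in $I$ bad if $B^{-1}y$ vanishes on at least $|I|$ vertices of $W$. If its support $A$ has size $k$, then $B^{-1}y$ vanishes on some $Z\subseteq W$ of size $k$. Its remaining coordinates lie in the kernel of $B_{A,Z}$. There are therefore at most $n^{2k}q^{k/4}$ bad vectors with support of size $k$.

For each $u\in I$, let $F_u$ be the subfield of size $\sqrt q$ multiplied by an independent uniform nonzero member of $\mathbb F$. A fixed nonzero value lies in $F_u$ with probability at most $q^{-1/2}$. The expected number of bad vectors in $\prod_uF_u$ is at most

$$\sum_{k\ge1}(n^2q^{-1/4})^k\le\sum_{k\ge1}2^{-5k/4}<1$$

Fix a choice with no bad vector. Each $F_u$ is a binary vector space of dimension $\ell$.

*3) Constraints.* Element $v$ holds a value $f_v\in\mathbb F$ and copies of its neighbors' values, which takes at most $b$ bits. At the first stage, require the copies to agree, $(Bf)_v=0$ for $v\notin I$, and $(Bf)_u\in F_u$ for $u\in I$. Part 2, applied to differences, shows that distinct feasible designs differ on at least half of $W$.

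Charge one unit for each change in $W$ and nothing elsewhere, so that $D\le|W|$. In $\ell|I|$ further stages, fix the binary coordinates of the values $(Bf)_u$, $u\in I$, one at a time to fair random bits. Feasibility is preserved because $B$ is invertible. Each stage excludes the current design with probability $1/2$. The expected rework is at least $\ell|I||W|/4$, and Eq. (13) follows from $\ell\ge b/(4\Delta+4)$.

Finally, every graph of treewidth $\tau$ contains a subdivision of a graph with maximum degree at most three and treewidth $\Omega(\tau/\log^c2\tau)$.[20] Apply Eq. (13) to a component of largest treewidth in that subgraph, and place no constraints or charges elsewhere. □

### C. Convex Elements on a Grid

Convexity does not remove the need for hierarchical structure. The following construction places the Hadamard example from convex body chasing[7,8] on a sparse graph.

*Proposition:* Let $k\ge2$ be a power of two. On the grid of $n=k^2$ elements, there are convex problems as in Sec. IV.D, with $d=4$ and $\kappa=O(n^{5/4})$, for which every process has ratio at least $3n^{1/4}/64$.

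*Proof:* Let $A$ be a $k\times k$ matrix with entries $\pm1$ and orthogonal rows, and put $\delta=1/(12k^2)$. Element $(i,j)$ holds the four scalar blocks in the constraints

$$|v_{ij}-v_{i-1,j}|\le\delta,\qquad|s_{ij}-s_{i,j-1}-A_{ij}v_{ij}|\le\delta$$

Also require $|s_{i0}|\le\delta$. With $y_j=v_{0j}$, these constraints imply $|s_{ik}-(Ay)_i|\le1/4$. Use the norm $|\cdot|$ for each $y_j$ and $k^{-2}|\cdot|$ for all other blocks, and start at zero.

At stage $i=1,\dots,k$, require $\zeta_is_{ik}\ge1$ for a fair random sign $\zeta_i$. With probability at least $1/2$, this forces $y$ to move by at least $3/4$ in the $l_1$ norm. The expected rework is at least $3k/8$.

On the other hand, take $y=2A^{-1}\zeta$ and $s_{i0}=0$, and propagate these values exactly. Then $\|y\|_1\le2\sqrt k$, and each of the at most $3k^2$ other blocks has magnitude at most $2\sqrt k$. This design is within $8\sqrt k$ of the start, and it has margin $r=\delta/3$. □

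## VI. Conclusions

Under accumulating constraints, the claim that target cascading limits late iteration holds for a suitably modified process. For $b$-bit elements and constraints independent of the random weights, passing up smoothed values and cascading with fixed random weights keeps the expected rework within a factor $O(b\log^22n)$ of the minimum on any hierarchy. The quadratic dependence on the number of levels is optimal for large $b$. For general architectures with $b\ge60\log_2n$, treewidth determines the best ratio up to logarithmic factors.

Constraints that are later withdrawn are not covered. The tables passed up grow exponentially with the number of variables per element, so the process is practical only for small elements. In the convex case, the bound is not claimed to be optimal, and it remains open whether the dependence on the margin can be removed.
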